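# Online Multiple Kernel Learning by Predictions: The Tradeoff between Mistakes and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online multiple kernel learner may combine the *real-valued outputs* of its kernel classifiers, or it may take a vote of their *binary predictions*. Competing with the best combination of outputs takes polynomial time. We study the cost of competing with the best vote. Suppose that there are $m$ bounded kernels and that some vote of margin-$\gamma$ classifiers wins every round by a margin $\theta$. Let $\omega=\Theta(\gamma^{-1}\ln(2/\theta))$. For every $1\le r\le\omega$ we give a randomized algorithm that makes $O(e^r\theta^{-2}(\omega^2/r+\ln m))$ mistakes and spends time $\tilde O(m)\,e^{O(\omega^2/r)}$ per round. This fills in the whole curve between exhaustive search and polynomial kernels. We prove two matching lower bounds. First, for fixed $\theta$, in the interior of the curve and as $\gamma\to0$, our construction has the best tradeoff between pool size and norm among all fixed pools of kernels, including the leading constant in the exponent. Second, under a hardness hypothesis for noisy XOR of growing arity, no algorithm improves the powers of $1/\gamma$ in the exponents when $\theta=\gamma$. The method also gives a tradeoff between examples and time for agnostic learning of large-margin halfspaces.

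**Keywords:** Online learning, mistake bounds, kernels, computational tradeoffs

## 1 Introduction

Jin, Hoi and Yang [21] introduced **Online Multiple Kernel Learning** (OMKL) in two setups. In learning *by outputs* (OMKL-O) the learner predicts with $\sum_i u_if_i(x)$, where $f_i$ is a classifier for the $i$th kernel. In learning *by predictions* (OMKL-P) it predicts with the vote $\sum_i u_i\,\mathrm{sign}(f_i(x))$. In both, the aim is to learn the classifiers and the weights together, at a reasonable computational cost.

Their guarantees for the two setups differ in kind. The bounds for OMKL-O compare the learner with the best *combination*. Those for OMKL-P compare it only with the best *single* kernel, and they can grow linearly on a sequence that a vote of three classifiers gets entirely right. In this paper we ask how many mistakes, and how much time, it takes to compete with the best vote.

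Let $\gamma$ be the margin of the classifiers and $\theta$ that of the vote. For this discussion, assume that $1/\theta$ and the number $m$ of kernels are polynomial in $1/\gamma$. Existing techniques offer two options. Exhaustive search makes polynomially many mistakes in time $\exp(\tilde O(\gamma^{-2}))$. Polynomial kernels reduce the time to $\exp(\tilde O(\gamma^{-1}))$, but their mistake bound is as large as their running time. We show that these are the two ends of the curve

$$\ln(\text{mistakes})\cdot\ln(\text{time})\approx\gamma^{-2}.$$

More precisely, we prove the following.

- **Algorithms.** For every $\alpha\in[0,1]$, the Hedge algorithm over a suitable random pool makes $\exp(\tilde O(\gamma^{-\alpha}))$ mistakes on separable sequences, in time $\exp(\tilde O(\gamma^{\alpha-2}))$ per round. It needs only kernel evaluations, and its analysis covers adaptive adversaries and non-separable data (Theorem 3 and Corollary 4). A variant gives the same curve for agnostic learning of a large-margin halfspace (Corollary 7).
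- **The exact cost of replacing predictions by outputs.** Suppose that a fixed pool of $N$ kernels expresses every vote as a combination of outputs of norm $U$. For fixed $\theta$ and $\ln(1/\gamma)\ll\ln U\ll1/\gamma$, the smallest such pool satisfies $\ln N\cdot\ln U=(1+o(1))\,\omega_\theta^2/(4\gamma^2)$. Here $\omega_\theta$ is the bandwidth needed to approximate the sign function within $\theta$ (Theorem 8). This result needs no complexity assumption.
- **Arbitrary algorithms.** Under a hypothesis on noisy XOR, and for $\theta=\gamma$, no algorithm achieves $\exp(\gamma^{-\alpha})$ mistakes in time $\exp(\gamma^{-\beta})$ with $\alpha<1$ and $\alpha+\beta<2$ (Theorem 9).

Section 2 discusses earlier work. Section 3 defines the problem and proves the representation theorem on which the algorithms rest. Section 4 gives the algorithms and their mistake bounds, Section 5 gives the lower bounds, and Section 6 lists what remains open. The remaining proofs are in the Appendix.

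## 2 Related Work

Our results connect *online multiple kernel learning* with the *computational theory of margins*.

The work that followed [21] has treated sampling strategies [19], structured outputs [26], adaptation to unknown norms [17] and random features [32, 29]. In these papers the comparator is a single kernel predictor or a sum of real-valued ones, as it is in the batch ensembles of [8]. A vote is instead a two-layer threshold network. Mistake bounds for such networks, without efficiency guarantees, are studied in [12].

Each end of our curve has a substantial literature. Enumeration learns large-margin halfspaces agnostically from few examples, in time $\exp(\tilde O(\gamma^{-2}))$ [4, 3, 14], and this exponent is essentially optimal for proper learners under the exponential time hypothesis [14]. Random search has been combined with boosting in [25, 36]. Polynomial and rational approximation lead to learners for functions of large-margin halfspaces [22] and for networks [35]. They also give an agnostic learner whose time and sample size are both $\exp(\tilde O(1/\gamma))$ [30]. Shalev-Shwartz, Shamir and Tromer [31] put the two ends side by side as an example of more data buying less computation, and [10] proved a conditional tradeoff for sparse instances. The tradeoff in [5] is between time and approximation ratio. We know of no earlier guarantee in the interior of our curve, even for one kernel.

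We use several known ideas. Shifting a Gaussian prior by the target vector comes from PAC-Bayesian margin analysis [24], and reweighting random features comes from [28]. Gaussian smoothing is undone by the classical device of running the heat equation backwards. Lower bounds for a single kernel through approximation theory appear in [33, 11], and composition with a gapped majority is from [6]. To handle exponentially many kernels with the right constant, we combine these with Weissler's complex hypercontractivity [34]. Our reduction from noisy XOR follows the approach of [9, 13].

## 3 Competing with the Best Vote

We are given kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$ and reproducing kernel Hilbert spaces $\mathcal H_{\kappa_i}$. In round $t$ the learner sees $x_t$, predicts, and then sees $y_t\in\{-1,+1\}$.

A *vote* $V$ is a finite list of classifiers $f_k$ together with a probability vector $\mathbf u$. Each $f_k$ lies in the unit ball of one of the spaces $\mathcal H_{\kappa_i}$. For $\gamma,\theta\in(0,1]$, define the score and the cumulative loss of $V$ by

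$$V_\gamma(x,y)=\sum_k u_k\,\mathrm{sgn}_\gamma(yf_k(x)),\qquad L(V)=\sum_{t=1}^T\max\Big(0,\,1-\frac{V_\gamma(x_t,y_t)}{\theta}\Big).$$

Here $\mathrm{sgn}_\gamma(a)$ is $1$ if $a\ge\gamma$ and $-1$ otherwise, so a classifier counts as correct only when it has margin $\gamma$. A sequence is *$(\gamma,\theta)$-separable* if $L(V)=0$ for some vote. Our upper bounds allow any number of classifiers per kernel. Our lower bounds use one classifier per kernel, as in [21].

We use the following notation.

- $\Delta_N$ is the probability simplex in $\mathbb R^N$, and $\kappa_{\mathbf u}=\sum_iu_i\kappa_i$.
- $\mathcal B_\omega$ is the set of bounded real functions on $\mathbb R$ that extend to entire functions of exponential type at most $\omega$. It contains the trigonometric polynomials of degree at most $\omega$. Bernstein's inequality [1] states that $\|\varphi^{(j)}\|_\infty\le\omega^j\|\varphi\|_\infty$ for $\varphi\in\mathcal B_\omega$.
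- The running times of our algorithms count kernel evaluations and operations on real numbers, including elementary functions and Gaussian draws.

The next theorem replaces a smooth function of an unknown classifier by a convex combination of known experts. The parameter $r$ trades the number of experts against their magnitude.

**Theorem 1** *Let $\omega,r\ge1$, let $\varphi\in\mathcal B_\omega$ satisfy $|\varphi|\le1$, and let $\varepsilon,\delta\in(0,1/2)$ and $d\ge1$. Put*

$$\sigma=\frac{\sqrt r}{\omega},\qquad h=\frac{\omega^2}{r},\qquad B=e^{r/2},\qquad \psi=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,\varphi^{(2j)}.$$

*Then $|\psi|\le B$. Moreover, with $r'=r+\ln(1/\varepsilon)$, there is an explicit*

$$N\le\exp\Big(\frac h2+O\big(\sqrt{hr'}+r'\big)\Big)\Big(d\ln(2d)+\ln\frac1\delta\Big)\tag{1}$$

*such that independent $g_1,\dots,g_N\sim\mathcal N(0,I_d)$ have the following property with probability at least $1-\delta$. For every $w\in\mathbb R^d$ with $\|w\|\le1$ there is $\pi(w)\in\Delta_N$ with*

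$$\Big|\sum_{j=1}^N\pi_j(w)\,\psi(\sigma g_j\cdot z)-\varphi(w\cdot z)\Big|\le\varepsilon\qquad\text{for all unit vectors }z.\tag{2}$$

*Proof.* Bernstein's inequality gives $|\psi|\le e^{\sigma^2\omega^2/2}=B$ and $|\psi^{(k)}|\le\omega^kB$. For a standard normal $\xi$, Taylor expansion gives

$$\mathrm E\,\psi(a+\sigma\xi)=\sum_{k\ge0}\frac{(\sigma^2/2)^k}{k!}\,\psi^{(2k)}(a)=\varphi(a),$$

where all series converge absolutely. Let $R_w(g)=\exp(w\cdot g/\sigma-\|w\|^2/(2\sigma^2))$ be the density of $\mathcal N(w/\sigma,I_d)$ relative to $\mathcal N(0,I_d)$. For a unit vector $z$ we obtain

$$\mathrm E\,[R_w(g)\,\psi(\sigma g\cdot z)]=\varphi(w\cdot z).\tag{3}$$

We now truncate and sample this identity. Set

$$\tau=\frac{\varepsilon}{10B},\qquad \Lambda=e^{h/2+\sqrt{2h\ln(1/\tau)}},\qquad G=\sqrt h+\sqrt{d/\tau},\qquad \zeta=\frac{\tau}{\omega(1+\sigma G)},$$

and take $N=\lceil3\Lambda\tau^{-2}(2d\ln(3/\zeta)+\ln(4/\delta))\rceil$. Since $\omega=\sqrt{hr}$, this satisfies (1).

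Let $\bar R_w$ equal $R_w$ where $R_w\le\Lambda$ and $\|g\|\le G$, and zero elsewhere. We have $\|w/\sigma\|^2\le h$. So under $\mathcal N(w/\sigma,I_d)$ each of the two conditions fails with probability at most $\tau$, by the Gaussian tail bound and Markov's inequality respectively. Hence $\mathrm E[R_w-\bar R_w]\le2\tau$. Also $\mathrm E\bar R_w^2\le\Lambda$.

Take $\zeta$-nets of the unit ball and of the unit sphere, each with at most $(3/\zeta)^d$ points. Bernstein's concentration inequality shows that the sample mean of $\bar R_w(g)$, or of $\bar R_w(g)\psi(\sigma g\cdot z)/B$, deviates from its expectation by more than $\tau$ with probability at most $2e^{-N\tau^2/(3\Lambda)}$. By a union bound and (3), with probability at least $1-\delta$ all net points satisfy

$$\Big|\frac1N\sum_j\bar R_w(g_j)-1\Big|\le3\tau,\qquad\Big|\frac1N\sum_j\bar R_w(g_j)\psi(\sigma g_j\cdot z)-\varphi(w\cdot z)\Big|\le3\tau B.$$

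Choosing $\pi_j(w)\propto\bar R_w(g_j)$ gives error at most $6\tau B$ on the nets.

For a general $w$, use the weights of its nearest net point. These weights vanish when $\|g_j\|>G$, so moving $z$ off its net changes the sum in (2) by at most $\omega B\sigma G\zeta\le\tau B$. Moving $w$ and $z$ changes $\varphi(w\cdot z)$ by at most $2\omega\zeta\le2\tau$. The total error is at most $9\tau B\le\varepsilon$. ∎

We apply the theorem to the following standard approximation of the sign function.

**Lemma 2** *Let $\varepsilon\le1/8$ and*

$$\omega=\lceil20/\gamma\rceil\,\lceil\ln(1/\varepsilon)\rceil.\tag{4}$$

*There is an explicit $\varphi(a)=\sum_{k=1}^{\omega}c_k\sin(ka)$ with $|\varphi|\le1$ on $\mathbb R$ and $\varphi\ge1-\varepsilon$ on $[\gamma,1]$.*

For this choice, $\psi(a)=\sum_kc_ke^{k^2\sigma^2/2}\sin(ka)$. If $1\le r\le\omega$, then $r'\le2\omega\le2h$, and (1) becomes

$$N\le e^{O(\omega^2/r)}\big(d\ln(2d)+\ln(1/\delta)\big).\tag{5}$$

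## 4 Algorithms for Online Multiple Kernel Learning by Predictions

### 4.1 A Mistake-Driven Approach

Theorem 1 concerns vectors in $\mathbb R^d$, whereas the learner sees only kernel values. We therefore build coordinates as the examples arrive. Suppose that fewer than $d$ examples have been stored. For each kernel $\kappa_i$, form the kernel matrix of the stored instances followed by $x_t$, and raise its diagonal entries to one. Let $z_i^t\in\mathbb R^d$ be the last row of its Cholesky factor, padded with zeros. This is a unit vector, and computing it does not change the earlier rows.

Algorithm 1 runs Hedge [18] over the $mN$ experts $\psi(\sigma g_j\cdot z_i^t)$.

---

**Algorithm 1** Mistake-driven learning of a vote

**INPUT:** kernels $\kappa_1,\dots,\kappa_m$; margins $\gamma,\theta$; tradeoff parameter $r$; capacity $d$; confidence $\delta$

**Initialization:** Set $\varepsilon=\theta/8$ and $\eta=\theta e^{-r}/2$. Take $\varphi,\omega$ from Lemma 2 and $\psi,\sigma,N$ from Theorem 1. Draw $g_1,\dots,g_N$. Set $q_{ij}=1$ for $i\le m$ and $j\le N$.

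**for** $t=1,2,\dots$, while fewer than $d$ examples are stored, **do**

1. Receive $x_t$ and compute $z_1^t,\dots,z_m^t$.
2. Set $e_{ij}^t=\psi(\sigma g_j\cdot z_i^t)$ and $p_t=\sum_{ij}q_{ij}e_{ij}^t\big/\sum_{ij}q_{ij}$.
3. Predict $\mathrm{sign}(p_t)$ and receive $y_t$.
4. If $y_tp_t\le0$, store $x_t$ and multiply each $q_{ij}$ by $\exp(\eta y_te_{ij}^t)$.

**end for**

---

**Theorem 3** *Let $1\le r\le\omega$. With probability at least $1-\delta$ over its initial draw, the following holds simultaneously for all sequences. The number of mistakes made by Algorithm 1 before it stops satisfies*

$$M\le2\inf_VL(V)+\frac{4e^r}{\theta^2}\ln(mN),\tag{6}$$

*where $N$ obeys (5). Each round takes time $O(mN(d+\omega)+md^2)$.*

Because the bound holds for all sequences at once, it also holds against an adaptive adversary. With $d=T$ the algorithm completes all $T$ rounds. On separable data the capacity need not depend on $T$.

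**Corollary 4** *Let $1\le r\le\omega$. For a suitable $d$, with probability at least $1-\delta$, Algorithm 1 never stops on a $(\gamma,\theta)$-separable sequence, and it makes*

$$M=O\Big(\frac{e^r}{\theta^2}\Big(\frac{\omega^2}{r}+\ln\frac m\delta\Big)\Big)$$

*mistakes. Each round takes time $m\,e^{O(\omega^2/r)}\,\mathrm{polylog}(m/\delta)$.*

*Proof.* Let $K=\omega^2/r+\ln(m/\delta)$ and $d=\lceil Ce^r\theta^{-2}K\rceil$. Since $e^r\theta^{-2}\le e^{2\omega^2/r}$, inequality (5) gives $\ln(mN)=O(K+\ln C)$. For a large absolute constant $C$, the right side of (6) is therefore less than $d$. ∎

**Remark** Taking $r=\gamma^{-\alpha}$ gives the curve stated in the introduction. To keep the factorization well conditioned, one may replace $\kappa_i$ by $\kappa_i/2$ and $\gamma$ by $\gamma/\sqrt2$. All factorized matrices then dominate $I/2$.

At $r=1$ the mistake bound is $O(\theta^{-2}(\gamma^{-2}\ln^2(8/\theta)+\ln m))$ for constant $\delta$. For large enough pools this is optimal up to logarithmic factors, whatever the running time.

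**Theorem 5** *Let $\theta\le1/4$. There is a pool of $O(\theta^{-5})$ kernels on which every learner makes $\Omega(\theta^{-2}\gamma^{-2})$ expected mistakes on some $(\gamma,\theta)$-separable sequence.*

### 4.2 A Stochastic Approach

With randomized predictions, the same experts compete with the *number* of margin errors of the best kernel classifier, with leading constant one.

---

**Algorithm 2** Stochastic predictions

**INPUT:** kernels; margin $\gamma$; accuracy $\varepsilon\le1/8$; tradeoff parameter $r$; horizon $T$; confidence $\delta$

Run Algorithm 1 with this $\varepsilon$, with $d=T$ and $\eta=\sqrt{2e^{-r}\ln(mN)/T}$, and with two changes.

1. Predict $+1$ with probability $(1+\bar p_t)/2$, where $\bar p_t$ is $p_t$ clipped to $[-1,1]$.
2. Store and update whenever $y_tp_t<1$.

---

**Theorem 6** *Let $1\le r\le\omega$. With probability at least $1-\delta$ over the initial draw, Algorithm 2 satisfies, on every sequence of length $T$,*

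$$\mathrm E[M]\le\min_{i}\ \min_{\|f\|_{\mathcal H_{\kappa_i}}\le1}\big|\{t:y_tf(x_t)<\gamma\}\big|+\varepsilon T+\sqrt{e^rT\ln(mN)/2}.$$

*The expectation is over the predictions.*

**Corollary 7** *Let $m=1$, $\varepsilon\le1/8$ and $1\le r\le\omega$, with $\omega$ as in (4). From $O(e^r\omega^2/(r\varepsilon^2))$ independent examples of any distribution, and in time $e^{O(\omega^2/r)}$, one can compute a randomized classifier with expected error at most*

$$\inf_{\|f\|\le1}\Pr[yf(x)<\gamma]+3\varepsilon.$$

*Proof.* Take $\delta=\varepsilon$ and output the predictor of a uniformly random round. By (5), the stated sample size makes the last term of Theorem 6 at most $\varepsilon T$. Now take expectations. A bad initial draw contributes at most $\varepsilon$. ∎

For example, $\exp(\tilde O(\gamma^{-1/2}))$ examples allow time $\exp(\tilde O(\gamma^{-3/2}))$ when $1/\varepsilon$ is polynomial in $1/\gamma$.

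## 5 Lower Bounds for the Tradeoff

### 5.1 Learning by Outputs over Any Fixed Pool

Algorithm 1 treats a vote as a combination of outputs over a larger pool. Polynomial kernels and enumeration do the same with other pools. If a pool has $N$ kernels and needs norm $U$, then OMKL-O has mistake bound $O(U^2\ln(2N))$ and cost proportional to $N$ [21]. We now determine the best possible pair $(N,U)$.

Let $m=d=\lceil\gamma^{-4}\rceil$. An instance $x=(x^1,\dots,x^m)$ consists of $m$ unit vectors in $\mathbb R^d$, and the $i$th base kernel is the inner product of the $i$th components. For a tuple $w=(w_1,\dots,w_m)$ of unit vectors, let

$$Z(w)=\Big\{(x,y):\ |w_i\cdot x^i|\ge\gamma\text{ for all }i,\quad\frac ym\sum_{i=1}^m\mathrm{sign}(w_i\cdot x^i)\ge\theta\Big\}.$$

Consider arbitrary kernels $\kappa'_1,\dots,\kappa'_N$ on these instances with $\kappa'_k(x,x)\le1$. We say that they *represent the votes with norm $U$* if the following holds. For every $w$ there are $\mathbf u\in\Delta_N$ and $F\in\mathcal H_{\kappa'_{\mathbf u}}$ with $\|F\|\le U$ and $yF(x)\ge1$ on $Z(w)$. Let $N^*(\gamma,\theta,U)$ be the least size of such a pool.

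Finally, define

$$\mathcal E(s)=\inf_{\varphi\in\mathcal B_s}\ \sup_{|a|\ge1}|\varphi(a)-\mathrm{sign}(a)|,\qquad\omega_\theta=\inf\{s>0:\mathcal E(s)<\theta\}.$$

Eremenko and Yuditskii [15] showed that $\mathcal E(s)=e^{-(1+o(1))s}$ as $s\to\infty$. Thus $\omega_\theta$ is finite, and $\omega_\theta\sim\ln(1/\theta)$ as $\theta\to0$.

**Theorem 8** *Fix $\theta\in(0,1)$. Then $\omega_\theta>0$. If $\gamma\to0$, $\ln U/\ln(1/\gamma)\to\infty$ and $\gamma\ln U\to0$, then*

$$\ln N^*(\gamma,\theta,U)\cdot\ln U=(1+o(1))\,\frac{\omega_\theta^2}{4\gamma^2}.$$

**Remark** The upper bound is attained by the rank-one kernels of Theorem 1, applied to a nearly extremal $\varphi$. In this range, kernels of higher rank and kernels that mix the components of $x$ cannot improve even the leading constant.

### 5.2 Arbitrary Algorithms

In the *noisy $r$-XOR problem*, each sample is a pair $(a,b)$. The vector $a\in\{0,\pm1\}^n$ is uniform among those with exactly $r$ nonzero entries. In the null case, $b$ is an independent uniform sign. In the planted case there is a uniform hidden $v\in\{\pm1\}^n$, and $b$ equals $\chi_v(a)=\prod_{j:a_j\ne0}a_jv_j$, flipped independently with probability $1/10$.

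**Hypothesis X** *Let $c,c'\in(0,1)$ be constants, and let $r$ be the least odd integer above $n^c$. No randomized algorithm with $2^r$ samples and time $2^{n^{c'}}$ is correct with probability $2/3$ in each of the two cases, for all large $n$.*

This is an unproved, growing-arity version of the assumptions in [2, 9]. For constant $r$, sum-of-squares refutation of random XOR at level $\ell$ needs about $\ell(n/\ell)^{r/2}$ samples [27, 23]. At $\ell=n^{c'}$ this expression is far larger than $2^r$. The Appendix verifies the statistical query analogue of the hypothesis for growing $r$.

**Theorem 9** *Assume Hypothesis X. Let $0<\alpha<1$ and $0<\beta<2-\alpha$. Neither of the following exists for all sufficiently small $\gamma$.*

*(a) An online learner that spends time $\exp(\gamma^{-\beta})$ per round and makes at most $\exp(\gamma^{-\alpha})$ expected mistakes on every $(\gamma,\gamma)$-separable sequence with $m\le6/\gamma^2$ kernels.*

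*(b) A learner for one kernel that uses $\exp(\gamma^{-\alpha})$ examples, takes time $\exp(\gamma^{-\beta})$ for training and prediction, and has expected error at most $\inf_{\|f\|\le1}\Pr[yf(x)<\gamma]+\gamma/5$ on every distribution.*

By Corollaries 4 and 7, both tasks can be solved whenever $\beta>2-\alpha$, with the mistake bound in (a) holding with high probability. The proof of (a) also rules out bounds that hold with probability $9/10$.

## 6 Conclusions

We have shown how to compete online with the best vote of kernel classifiers, along a curve on which the logarithms of the mistake bound and of the running time multiply to about $\gamma^{-2}$. For fixed pools, the corresponding tradeoff between size and norm is exact in the interior of the curve.

Two questions remain. Our lower bound for arbitrary algorithms rests on Hypothesis X, and we do not know how to derive it from a constant-arity or worst-case assumption. It also uses a vote margin that shrinks with $\gamma$. For constant $\theta$, Theorem 8 excludes better fixed pools, but a learner that designs its kernels from the data might still be faster.

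## Appendix

### Proof of Lemma 2

*Proof.* Let $n=\lceil20/\gamma\rceil$ and $q=\lceil\ln(1/\varepsilon)\rceil\ge3$. The Jackson kernel

$$J(a)=\Big(\frac{\sin(na/2)}{n\sin(a/2)}\Big)^{2q}$$

is a nonnegative even trigonometric polynomial of degree less than $nq=\omega$. It is at least $(2/\pi)^{2q}$ for $|a|\le\pi/n$, and at most $(\pi/(n|a|))^{2q}$ for $|a|\le\pi$. Hence the fraction of its mass on $[-\pi,\pi]$ that lies outside $(-\gamma,\gamma)$ is at most

$$\frac{2\gamma\,(\pi/(n\gamma))^{2q}}{(2\pi/n)(2/\pi)^{2q}}=\frac\pi2\Big(\frac{\pi^2}{2n\gamma}\Big)^{2q-1}\le2\pi\cdot16^{-q}\le\frac\varepsilon2.$$

Let $\varphi$ be the periodic convolution of $\mathrm{sign}(\sin a)$ with $J/\int_{-\pi}^{\pi}J$. It is odd and bounded by one. It is at least $1-\varepsilon$ on $[\gamma,\pi-\gamma]$, which contains $[\gamma,1]$. ∎

### Proof of Theorem 3

*Proof.* Assume the event of Theorem 1, which does not depend on the sequence. Let $S$ be the set of rounds whose examples are stored, and fix a vote $V$.

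Let $f$ lie in the unit ball of $\mathcal H_{\kappa_i}$. Raising the diagonal adds a positive semidefinite matrix, so for all real coefficients $c_t$,

$$\Big(\sum_{t\in S}c_tf(x_t)\Big)^2\le\sum_{s,t\in S}c_sc_t\,\kappa_i(x_s,x_t)\le\Big\|\sum_{t\in S}c_tz_i^t\Big\|^2.$$

Thus there is $w\in\mathbb R^d$ with $\|w\|\le1$ and $w\cdot z_i^t=f(x_t)$ for all $t\in S$. Since $\varphi$ is odd and $|f(x_t)|\le1$, Lemma 2 and (2) give

$$y_t\sum_j\pi_j(w)\,e_{ij}^t\ge\varphi(y_tf(x_t))-\varepsilon\ge\mathrm{sgn}_\gamma(y_tf(x_t))-2\varepsilon\qquad(t\in S).$$

Averaging over the classifiers of $V$ yields $\pi^*\in\Delta_{mN}$ with $y_t\,\pi^*\cdot e^t\ge V_\gamma(x_t,y_t)-2\varepsilon$ on $S$.

The gains $y_te_{ij}^t$ lie in $[-B,B]$. The regret bound for Hedge [7, Theorem 2.2], applied to the rounds in $S$ and the comparator $\pi^*$, therefore gives

$$\sum_{t\in S}\big(V_\gamma(x_t,y_t)-2\varepsilon-y_tp_t\big)\le\frac{\ln(mN)}\eta+\frac{\eta B^2|S|}2.\tag{7}$$

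In Algorithm 1 we have $y_tp_t\le0$ on $S$, and $2\varepsilon=\eta B^2/2=\theta/4$. Also $\sum_{t\in S}V_\gamma(x_t,y_t)\ge\theta|S|-\theta L(V)$. Hence

$$\frac\theta2|S|\le\theta L(V)+\frac{2e^r}\theta\ln(mN).$$

Since $M\le|S|$, this proves (6). For each kernel, a round needs one triangular solve, $N$ inner products and $N$ evaluations of $\psi$. This gives the running time. ∎

### Proof of Theorem 5

*Proof.* Let $n=\lfloor1/(12\theta^2)\rfloor$ and $k=\lfloor\gamma^{-2}\rfloor$. Take a multiset of $O(n^2)$ vectors $\xi\in\{\pm1\}^n$ whose uniform distribution is unbiased and four-wise independent. For $y\in\{\pm1\}^n$ and $p\in\Delta_n$, comparing second and fourth moments gives

$$\mathrm E\Big|\sum_jp_jy_j\xi_j\Big|\ge\frac{\|p\|_2}{\sqrt3}\ge\frac1{\sqrt{3n}}\ge2\theta.$$

By the minimax theorem there are numbers $c(\xi)\in[-1,1]$ with $y_j\mathrm E[c(\xi)\xi_j]\ge2\theta$ for all $j$. Make $\lceil1/\theta\rceil$ copies of each $\xi$, and give the copies signs whose average is within $\theta$ of $c(\xi)$. With these signs in place of $c$, the inequalities hold with $\theta$ in place of $2\theta$.

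The instances are the pairs $(j,l)$ with $j\le n$ and $l\le k$. Each copy of $\xi$ defines a kernel with feature map $(j,l)\mapsto\xi_j\mathbf e_l\in\mathbb R^k$, so there are $O(\theta^{-5})$ kernels. Given any labeling, choose signs as above separately for each $l$. If a copy receives the signs $c_1,\dots,c_k$, give it the classifier $\gamma\sum_lc_l\mathbf e_l$, whose norm is at most one.

The equally weighted vote has score at least $\theta$ on all $nk$ instances. So every labeling is separable, and random labels force $nk/2$ expected mistakes. ∎

### Proof of Theorem 6

*Proof.* The derivation of (7) does not depend on the rule for storing examples. The probability of a mistake is zero outside $S$ and at most $(1-y_tp_t)/2$ on $S$. For the vote consisting of one classifier $f$, we have $1-V_\gamma(x_t,y_t)=2I(y_tf(x_t)<\gamma)$. Thus (7) gives

$$2\,\mathrm E[M]\le2\big|\{t:y_tf(x_t)<\gamma\}\big|+2\varepsilon T+\frac{\ln(mN)}\eta+\frac{\eta e^rT}2.$$

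Substituting the value of $\eta$ completes the proof. ∎

### Proof of Theorem 8

We first collect three facts. For complex $z$, let $T_z$ be the operator on functions on $\{\pm1\}^d$ that multiplies the Fourier coefficients of degree $l$ by $z^l$. For real $\rho\in[-1,1]$, the value $T_\rho\Phi(w)$ is the mean of $\Phi(x)$ over a *$\rho$-correlated copy* $x$ of $w$. This means that the products $x_jw_j$ are independent with mean $\rho$.

**Fact A** (Weissler [34]; see also [20]). *Let $p\ge3$ and let*

$$\mathcal L_p=\{z\in\mathbb C:\ (p-2)\,|1-z^2|\le p\,(1-|z|^2)\}.$$

*For $z\in\mathcal L_p$, the operator $T_z$ is a contraction on complex $L_p(\{\pm1\}^d)$ with the uniform measure.*

The same holds for functions $\Phi$ with values in a finite-dimensional Hilbert space. To see this, apply Fact A to $\langle\Phi,\xi\rangle$ for a standard complex Gaussian vector $\xi$, and average the $p$th powers over $\xi$.

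For $z=\tanh(a+ib)$ we have $(1-|z|^2)/|1-z^2|=\cos2b\ge1-2b^2$. Therefore

$$\tanh(a+ib)\in\mathcal L_p\qquad\text{whenever }a\in\mathbb R\text{ and }|b|\le p^{-1/2}.\tag{8}$$

**Fact B** (classical, see [1]). *There is an absolute constant $C_0$ with the following property. If $H$ is analytic and bounded by one on the strip $|\mathrm{Im}\,z|\le b$, and real on $\mathbb R$, then some $\varphi\in\mathcal B_\omega$ satisfies $|H-\varphi|\le C_0e^{-\omega b}$ on $\mathbb R$.*

*Proof.* Take a smooth even $\chi$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Let $H_j$ be the convolution of $H$ with the function whose Fourier transform is $\lambda\mapsto\chi(b\lambda-j)$. Moving the line of integration by $\pm ib$ gives $\|H_j\|_\infty=O(e^{-|j|})$. Hence $\sum_jH_j$ converges uniformly to $H$, and we may take $\varphi=\sum_{|j|\le\omega b-1}H_j$. ∎

**Fact C** *For $\theta\in(0,1)$ we have $\omega_\theta>0$, and $\mathcal E(s)>\theta$ for all $0<s<\omega_\theta$.*

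*Proof.* A function $\varphi\in\mathcal B_s$ satisfies $|\varphi(z)|\le\|\varphi\|_\infty e^{s|\mathrm{Im}\,z|}$, so bounded subsets of $\mathcal B_s$ are normal families. The members of $\mathcal B_s$ that are bounded by $2$ outside $(-1,1)$ form a bounded subset. Otherwise a normalized subsequence would converge to a nonzero entire function that vanishes on $[1,\infty)$.

It follows that the infimum $\mathcal E(s)$ is attained. If $\omega_\theta$ were zero, the same compactness would produce a constant function within $\theta<1$ of both $1$ and $-1$, which is impossible.

It remains to show that $\mathcal E(s)\le\theta$ implies $\mathcal E((1+t)s)<\theta$ for every $t>0$. Let $\varphi$ attain $\mathcal E(s)$, and let $\bar\varphi(a)$ be its average over $[a-t,a+t]$. Since $\varphi$ is not constant on any interval, $|\bar\varphi(a)-\mathrm{sign}(a)|<\theta$ at each $a$ with $|a|\ge1+t$.

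The function $\varphi_1(a)=\frac2\pi\int_0^{sa}\frac{\sin u}u\,du$ lies in $\mathcal B_s$ and tends to $\pm1$ at $\pm\infty$. For small $\mu>0$, the mixture $(1-\mu)\bar\varphi+\mu\varphi_1$ therefore has uniform error less than $\theta$ on $|a|\ge1+t$. Rescaling the argument by $1+t$ finishes the proof. ∎

*Proof of the upper bound.* Fix $s>\omega_\theta$, and take $\varphi_0\in\mathcal B_s$ with error $\theta_0<\theta$ on $|a|\ge1$. Apply Theorem 1 with

$$\varphi(a)=\frac{\varphi_0(a/\gamma)}{\|\varphi_0\|_\infty},\qquad\omega=\frac s\gamma,\qquad\varepsilon=\frac{\theta-\theta_0}{4\|\varphi_0\|_\infty},\qquad r=2\ln(\varepsilon U),\qquad\delta=\frac14.$$

Fix a successful draw. Let $e_{ij}(x)=\psi(\sigma g_j\cdot x^i)/B$, and use the $mN$ kernels $e_{ij}(x)e_{ij}(x')$.

Given $w$, put $u_{ij}=\pi_j(w_i)/m$ and $F=(B/\varepsilon)\sum_{ij}u_{ij}e_{ij}$. The norm of $F$ for the combined kernel is at most $B/\varepsilon=U$. On $Z(w)$ we have $\frac ym\sum_i\varphi(w_i\cdot x^i)\ge4\varepsilon$, so (2) gives $yF(x)\ge1$.

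Since $r=o(\omega)$, we have $\omega=o(h)$. By (1),

$$\ln(mN)\le(1+o(1))\,\frac h2=(1+o(1))\,\frac{s^2}{4\gamma^2\ln U}.$$

Now let $s\downarrow\omega_\theta$. ∎

*Proof of the lower bound.* Fix $0<s<\omega_\theta$ and $\lambda>0$. By Fact C we may fix $\theta'$ with $\theta<\theta'<\mathcal E(s)$. Put

$$\gamma'=(1+\lambda)\gamma,\qquad\omega=\frac s{\operatorname{artanh}\gamma'},\qquad p=\Big(\frac{\omega}{2\ln U}\Big)^2,\qquad\Gamma=\frac{\mathcal E(s)-\theta'}{2C_0}\,U^2.$$

Since $\gamma\ln U\to0$, we have $p\to\infty$.

*Step 1: a hard distribution of margins.* Let $I=\{\rho:\gamma'\le|\rho|\le1\}$. Let $\mathcal P$ be the set of real polynomials bounded by one on $\mathcal L_p$. We claim that no $P\in\mathcal P$ satisfies $|\Gamma P-\mathrm{sign}|<\theta'$ on $I$.

Suppose that $P$ did. By (8) and Fact B, the function $P\circ\tanh$ is within $C_0e^{-\omega/\sqrt p}=C_0U^{-2}$ of some $\varphi\in\mathcal B_\omega$. Then $a\mapsto\Gamma\varphi(a\operatorname{artanh}\gamma')$ lies in $\mathcal B_s$. On $|a|\ge1$ it approximates the sign within $\theta'+\Gamma C_0U^{-2}<\mathcal E(s)$, a contradiction.

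The set $\mathcal P$ is convex and symmetric. By the Hahn–Banach theorem in $C(I)$, there is a signed measure $\nu$ on $I$ of total variation one with

$$\int\mathrm{sign}\,d\nu-\Gamma\sup_{P\in\mathcal P}\Big|\int P\,d\nu\Big|\ge\theta'.$$

Since $\mathcal P$ is invariant under $\rho\mapsto-\rho$, we may replace $\nu$ by its normalized odd part. Then $\nu=(A-\check A)/2$, where $A$ is a probability measure on $I$ and $\check A$ is its reflection. We obtain

$$\mathrm E_{\rho\sim A}\,\mathrm{sign}(\rho)\ge\theta',\qquad\Big|\int P\,d\nu\Big|\le\frac1\Gamma\quad\text{for all }P\in\mathcal P.\tag{9}$$

*Step 2: one component.* Let $D=\int T_\rho\,d\nu(\rho)$. Let $\Phi$ map the cube into the unit ball of a real Hilbert space, which we may take to be finite-dimensional. For $\Psi$ of norm one in the dual of the vector-valued $L_p$, the function $z\mapsto\mathrm E\langle T_z\Phi,\Psi\rangle$ is a real polynomial. By Fact A it belongs to $\mathcal P$. Thus (9) gives

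$$\big(\mathrm E_w\|D\Phi(w)\|^p\big)^{1/p}\le1/\Gamma.\tag{10}$$

*Step 3: every vote correlates with some kernel.* Identify points of the cube with unit vectors by dividing by $\sqrt d$. For a tuple $w=(w_1,\dots,w_m)$ of such points, define a distribution $Q_w$ as follows. Draw a uniform sign $y$ and independent $\rho_1,\dots,\rho_m\sim A$. Then let each $x^i$ be an independent $(y\rho_i)$-correlated copy of $w_i$.

We have $(x,y)\in Z(w)$ as soon as $|w_i\cdot x^i-y\rho_i|\le\lambda\gamma$ for all $i$ and $\frac1m\sum_i\mathrm{sign}(\rho_i)\ge\theta$. By (9) and Hoeffding's inequality, this fails with probability at most

$$2me^{-d\lambda^2\gamma^2/2}+e^{-m(\theta'-\theta)^2/2}=o(1/U).$$

Now let $N$ kernels, with feature maps $\Phi_1,\dots,\Phi_N$, represent the votes with norm $U$. The function $F$ for $w$ is bounded by $U$ everywhere. For small $\gamma$ it follows that

$$\frac12\le\mathrm E_{Q_w}[yF(x)]\le U\Big(\sum_ku_k\big\|\mathrm E_{Q_w}[y\Phi_k(x)]\big\|^2\Big)^{1/2}.$$

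So for every $w$ there is a $k$ with

$$\big\|\mathrm E_{Q_w}[y\Phi_k(x)]\big\|\ge\frac1{2U}.\tag{11}$$

*Step 4: each kernel correlates with few votes.* Let $P_i^\pm=\int T_{\pm\rho}\,dA(\rho)$, acting on the $i$th component. Then $D_i=(P_i^+-P_i^-)/2$ is the operator $D$ acting on that component. Telescoping gives

$$\mathrm E_{Q_w}[y\Phi_k(x)]=\frac12\Big(\prod_iP_i^+-\prod_iP_i^-\Big)\Phi_k(w)=\sum_{i=1}^mD_i\Big(\prod_{j<i}P_j^+\prod_{j>i}P_j^-\,\Phi_k\Big)(w).$$

The $P_j^\pm$ are averaging operators, so each function to which $D_i$ is applied takes values in the unit ball. Apply (10) with the other components of $w$ held fixed, and then the triangle inequality. For uniform $w$, the sum has $L_p$ norm at most $m/\Gamma$.

By Markov's inequality, a given $k$ satisfies (11) for at most a fraction $(2Um/\Gamma)^p$ of the tuples $w$. Since $\Gamma=\Theta(U^2)$ and $\ln m=o(\ln U)$, we conclude that

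$$\ln N\ge p\ln\frac\Gamma{2Um}=(1-o(1))\,\frac{\omega^2}{4\ln U}=(1-o(1))\,\frac{s^2}{4(1+\lambda)^2\gamma^2\ln U}.$$

Now let $s\uparrow\omega_\theta$ and $\lambda\downarrow0$. ∎

### Proof of Theorem 9

*Proof.* Choose $\alpha'$ with $\alpha<\alpha'<\min(1,2-\beta)$. Take $c=\alpha'/(2-\alpha')$ in Hypothesis X, and put $\gamma=1/(2\sqrt{rn})$. Then $1/\gamma=\Theta(n^{1/(2-\alpha')})$. Hence $\gamma^{-\alpha}=o(r)$, and $r+\gamma^{-\beta}=o(n^{c'})$ for some $c'<1$.

Use the kernel $\kappa(a,a')=(1+a\cdot a'/r)/2$, which has $\kappa(a,a)=1$. For $j=1,\dots,r$, let

$$f_j(a)=(-1)^{j-1}\gamma\,\big(v\cdot a-(r+1-2j)\big).$$

The squared norm of $f_j$ is at most $\gamma^2(2rn+2r^2)\le1$. Since $v\cdot a$ is odd and $r+1-2j$ is even, $|f_j(a)|\ge\gamma$. If exactly $J$ of the products $a_iv_i$ equal $-1$, then $v\cdot a-(r+1-2j)$ is positive precisely when $j>J$. As $r$ is odd,

$$\sum_{j=1}^r\mathrm{sign}(f_j(a))=(-1)^J=\chi_v(a).\tag{12}$$

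(a) Build one example from $23r$ fresh samples $(a^l,b^l)$ as follows. Draw a uniform label $y$. Whenever $b^l\ne y$, negate the first nonzero entry of $a^l$. The instance is the resulting tuple $(a^l)_l$. The pool contains $r$ copies of $\kappa$ for each component, so $m=23r^2\le6/\gamma^2$.

In the null case, $y$ is independent of the instance. In the planted case, the events $\chi_v(a^l)=y$ are independent and have probability $9/10$. By Hoeffding's inequality, at least three quarters of them occur, except with probability $e^{-r}$. By (12), the equally weighted vote of the classifiers $f_j(a^l)$ then has score at least $1/(2r)\ge\gamma$.

Run the learner on $T=\lceil40\exp(\gamma^{-\alpha})\rceil=e^{o(r)}$ such examples. Answer "planted" if it respects its time bound and makes fewer than $T/4$ mistakes.

In the planted case the sequence is separable with probability $1-o(1)$. By Markov's inequality, the answer is then correct with probability at least $9/10$. In the null case each prediction is wrong with conditional probability $1/2$, so the answer is correct with probability $1-o(1)$. The test uses $23rT\le2^r$ samples and time $\exp(O(r+\gamma^{-\beta}))$. This contradicts Hypothesis X.

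(b) Use the samples $(a,b)$ themselves as examples. In the planted case, (12) shows that some $\mathrm{sign}(f_j)$ has correlation at least $0.8/r$ with $b$. Its margin error is therefore at most $1/2-0.4/r$. Since $\gamma/5\le0.1/r$, the learner errs on a fresh example with probability at most $1/2-0.3/r$. In the null case this probability is $1/2$.

Thus $O(r^2)$ independent repetitions of training and testing distinguish the two cases. They use $e^{o(r)}$ samples and time $\exp(O(r+\gamma^{-\beta}))$, which is again a contradiction. ∎

**Remark** We verify the statistical query analogue of Hypothesis X by the method of [16]. Fix a query $q(a,b)\in[-1,1]$. The difference between its planted and null expectations is a homogeneous polynomial of degree $r$ in $v$. Each of its $\binom nr$ coefficients is at most $\binom nr^{-1}$ in absolute value, so its $L_2$ norm is at most $(r/n)^{r/2}$.

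For $p=n/(e^4r)\ge2$, real hypercontractivity bounds its $L_p$ norm by $(pr/n)^{r/2}=e^{-2r}$. The difference therefore exceeds $e^{-r}$ in absolute value for at most a fraction $e^{-n/e^4}$ of the vectors $v$. An oracle of tolerance $e^{-r}$ that returns null expectations whenever it may thus forces $e^{\Omega(n)}$ queries.
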